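# KMV Synopses Simulate One-Pass Algorithms for User-Level Problems over Multi-Transaction Streams, with Size Linear in the Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-transaction stream, the record of a user is the union of many transactions, which arrive at different times and may repeat items. The k-minimum value (KMV) synopsis is the standard tool for such streams. We ask whether any other small-space algorithm can do substantially more.

Consider a problem over $n$ items and at most $N$ keys whose valid answers do not depend on the names of the keys. Suppose a randomized one-pass algorithm solves it with $s$ bits on streams of length at most $nN^3$, with key names from a universe of size $2N$. We prove that the problem can then be solved from the $K=O(n^5s/\epsilon^3)$ smallest hash values of each item. Here the hash function is fully random and $\epsilon$ is the additional failure probability. The size is linear in $s$ and independent of $N$, and the accuracy requirement is unchanged. Exact, promise and search problems are all covered. The decoder need not be time-efficient.

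Thus the necessary KMV size determines one-pass space up to a factor $O(n^6\log N)$, a doubling of the key universe and a small change in failure probability. Sampling lower bounds become space lower bounds with only a $\mathrm{poly}(n)$ loss.

**Key Words and Phrases:** multi-transaction stream, k-minimum value synopsis, universal synopsis, space lower bound

## 1 INTRODUCTION

Many streams deliver each record in pieces. (1) A customer's basket grows over many orders. (2) The places a user has visited accumulate over many check-ins, often with repetitions. Wang, Cong, Zhang, Hai and Ye [21] call these *multi-transaction streams*. They observe that reservoir sampling, AMS sketches and count-min sketches do not carry over to them. They estimate itemset frequencies from a KMV synopsis instead, and they point to other analyses that one would like to perform at the user level.

This raises a basic question. Is KMV one tool among many for such streams, or is it all that small space allows? When records arrive whole, sketching can be exponentially better than sampling. A general algorithm may also use arrival order, combine many keys in one counter, or store no keys at all.

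We show that these abilities gain at most a factor polynomial in the number of items. For a fixed number of items, a constant number of sampled keys can replace each bit of memory. Linearity matters here, because a simulation with $s^c$ samples would transfer only the $c$-th root of a sampling lower bound. Our contributions are as follows.

(1) We prove that per-item KMV synopses of size $O(n^5s)$ simulate any $s$-bit one-pass algorithm for a problem that ignores key names (Theorem 1). The database is worst-case, and its items may be dense, sparse or of very different frequencies.

(2) We characterize the one-pass space of all such problems up to $\mathrm{poly}(n)\log N$ factors, in the sense of Corollary 1. For example, with sufficiently many keys, the self-join size and the entropy of the users' baskets need $2^{n/2}/\mathrm{poly}(n)$ and $2^n/\mathrm{poly}(n)$ bits.

(3) For mining tasks that ignore infrequent items, with bounded baskets, we show that two copies of the global synopsis of [21] suffice. Their size is linear in $s$ and independent of $n$ (Corollary 4).

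The simulated algorithm must tolerate repeated key–item pairs, streams of length $nN^3$, and key names from a universe of size $2N$. The results concern space only, and we do not claim that the exponent of $n$ is optimal.

Section 2 reviews related work and Section 3 defines the model. Section 4 proves the simulation theorem, Section 5 applies it, and Section 6 concludes.

## 2 RELATED WORK

**KMV synopses and their optimality.** Min-wise and bottom-k synopses support distinct counts, similarities and general set expressions [4, 5, 7, 9]. Lower bounds for particular tasks include those of Pagh, Stöckel and Woodruff [19] for intersection sizes, and those of Liberty et al. [18] for itemset frequencies. Theorem 1 treats all user-level tasks at once.

**Universal forms of streaming algorithms.** Li, Nguyen and Woodruff [17] show that turnstile algorithms can be replaced by linear sketches; see [14, 16] for the role of stream length. Their argument uses deletions, which our model lacks. Feldman et al. [10] convert deterministic streaming algorithms for symmetric total functions into mergeable ones. They show that this fails in general for promise and search problems. Ghazi, Kamath and Sudan [11] characterize the two-party communication complexity of permutation-invariant Boolean problems up to a polynomial and an additive logarithm. See [15] for larger fixed alphabets.

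**Techniques.** The closest idea to ours is the *determining pool* of Cohen et al. [8]. They add a random base set to the input. By a leave-one-out count, they show that few other keys can then affect a union-composable or linear sketch. We need a statement of this kind for arbitrary order-dependent algorithms, and we cannot add keys to the database.

We also use the Hellinger method of Bar-Yossef et al. [3], and the forward and reverse martingale argument of Aden-Ali et al. [1] for leave-one-out bounds. Lemma 2 is a standard truncated second-moment argument. Simulating a computation while reading few inputs is in the spirit of lifting theorems [12].

## 3 PROBLEM DEFINITION AND PRELIMINARIES

Table 1. Summary of Notations

| Notation | Meaning |
|---|---|
| $n$, $N$ | number of items; size of the key universe |
| $A_x$, $f_x$ | set of keys having item $x$; its size |
| $s$, $\sigma$ | memory of the algorithm in bits; a memory state |
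| $K$, $\mathcal L_x$ | synopsis size; synopsis of item $x$ |
| $V=[2N]$ | key names used in the simulation, called *positions* |
| $H_x$, $\lambda_x$ | background keys of item $x$; their number |

### 3.1 Problem Definition

A stream is a sequence of transactions $\langle u,Y\rangle$, where $u$ is a key and $Y\subseteq[n]$. The *basket* of $u$ is the union of its transactions. The *database* is $(A_1,\dots,A_n)$, and its *histogram* is the multiset of nonempty baskets. Our constructions use only one-item transactions, written $(u,x)$.

**Definition 1. User-Level Problem.** A user-level problem assigns a set of valid answers to every histogram. A promise is expressed by declaring every answer valid when the promise fails.

**Definition 2. One-Pass Algorithm.** An $s$-bit algorithm, $s\ge1$, has a state in $\{0,1\}^s$ and a read-only random seed of any length. Its next state depends on the current state, the transaction, the seed and fresh coins. Its output depends on the final state, the seed and fresh coins. It has error $\delta$ on a class of streams if, on each of them, it gives a valid answer with probability at least $1-\delta$.

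A clock, if used, counts toward the $s$ bits.

**Example 1.** Deciding whether $A_1=A_2$ is a user-level problem. If no pair $(u,x)$ is ever repeated, random fingerprints solve it with $O(1)$ bits, whereas KMV needs size $\Omega(N)$. So the repetitions allowed in a multi-transaction stream are essential to our theorem.

### 3.2 Preliminaries

**Definition 3. KMV Synopsis.** Let $\pi$ be a uniformly random permutation of $[N]$, such as the order induced by a fully random hash function. Call $\pi(u)$ the *rank* of $u$. The synopsis $\mathcal L_x$ of size $K$ consists of the $K$ smallest ranks in $A_x$, or all of them if $f_x<K$. All items use the same $\pi$.

We write $h^2(P,Q)=\frac12\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. This quantity lies in $[0,1]$ and is jointly convex. We use the following standard facts.

- **(F1)** If $Z$ is a fair bit and $Y$ has law $P_Z$, then $I(Z;Y)\ge h^2(P_0,P_1)$, with information measured in bits [3].
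- **(F2)** If $0\le f\le1$, then $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f\le \mathrm{KL}(P\|Q)+2\mathbb E_Qf$, with KL measured in nats.
- **(F3)** $\mathbb E\max_\sigma X_\sigma\le\ln\sum_\sigma\mathbb Ee^{X_\sigma}$.
- **(F4)** The expectation of a convex function of a sum sampled without replacement is at most its value with replacement [13]. In particular, a hypergeometric variable has variance at most its mean.

## 4 KMV SYNOPSIS BASED SIMULATION

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. Let $\mathcal A$ be an $s$-bit one-pass algorithm over $n$ items and key names $[2N]$. Let $0<\epsilon<1/2$ and $K\ge C_*n^5s/\epsilon^3$. There is a randomized decoder that reads only $(\mathcal L_1,\dots,\mathcal L_n)$ and satisfies the following.*

*For every database on $[N]$, there is a distribution over streams of length at most $nN^3$, all with the histogram of that database, such that the decoder's output is within total variation distance $\epsilon$ of the output of $\mathcal A$ on a stream from this distribution.*

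*In particular, if $\mathcal A$ solves a user-level problem with error $\delta$ on streams of this length with at most $N$ distinct keys, then the decoder solves it with error $\delta+\epsilon$.*

### 4.1 Obstacles to a Direct Simulation

One could build a synthetic database by copying sampled baskets many times. However, an algorithm that keeps $k$ keys can notice these copies unless the sample has about $k^2$ keys. A second obstacle is that the state may depend slightly on every key, as a majority vote does.

We address both obstacles by choosing how the true database is presented. For each item, some of its keys form a *background* that is repeated many times. Every other key of the item appears once, hidden among these repetitions. A weak dependence on such a key is washed out. Only rarely does the key affect the state, and only then must the simulator look at it.

Different items receive disjoint backgrounds. After a random renaming, these backgrounds are just random disjoint sets of known sizes, so the simulator can generate them itself.

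### 4.2 Simulating One Item with Few Queries

*4.2.1 The Phase of an Item.* Fix an item $x$ and an even number $\lambda$ with $2\le\lambda\le N$. A *background* is a sequence $v=(v_1,\dots,v_\lambda)$ of distinct positions, all having item $x$. In this subsection, write $H=\{v_1,\dots,v_\lambda\}$.

- The *batch* of a set $S\subseteq V$ lists the pairs $(u,x)$, $u\in S$, in increasing order of $u$.
- A *random batch* chooses $t$ uniformly from $\{\lambda/2,\dots,\lambda-1\}$ and then a uniformly random subset $S$ of $\{v_1,\dots,v_t\}$.
- The *block* of a position $u\notin H$ consists of $N$ independent random batches. If $u$ has item $x$, then $u$ is added to the set of one uniformly chosen batch.
- The *phase* of $x$ consists of the batch of $H$, followed by the blocks of all positions in $V\setminus H$. Their order, called the *schedule*, is fresh and uniformly random.

The phase presents exactly the positions that have item $x$.

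Fix the seed and $v$. Let $P_\sigma$ be the law of the state after one random batch started in state $\sigma$. Let $P^u_\sigma$ be the same law with $u$ added to the batch. For $G\subseteq V\setminus H$, define

$$M(G)=\max_\sigma\sum_{u\in G}h^2(P_\sigma,P^u_\sigma).\tag{1}$$

The maximum over $\sigma$ allows for anything that the algorithm may have learned about the background.

**Lemma 1.** *Fix the seed, and let $v$ be a uniformly random sequence of $\lambda$ distinct positions. Then $\mathbb EM(V\setminus H)\le28sN/\lambda$. If, given $v$, the set $G$ is a uniformly random $m$-subset of $V\setminus H$, then $\mathbb EM(G)\le s+56sm/\lambda$.*

The proof is in Appendix A.

*4.2.2 The Simulator.* Start the block of $u$ in state $\sigma$. Let $Q^1$ and $Q^0$ be the laws of its final state when $u$ does and does not have item $x$. Let $q=q_\sigma(u)$ be their total variation distance, and write

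$$Q^b=(1-q)Q+q\widetilde Q^{\,b}\qquad(b=0,1)$$

for probability distributions $Q,\widetilde Q^0,\widetilde Q^1$.

With probability $1-q$, the simulator draws the next state from $Q$. Otherwise it *queries* whether $u$ has item $x$ and draws from the corresponding $\widetilde Q^{\,b}$. This reproduces the law of the state exactly.

In general, total variation can be as large as the square root of $h^2$. The random choice of batch removes this square root, which is the reason our overhead is linear.

**Lemma 2.** *For every seed, background, state $\sigma$ and set $G\subseteq V\setminus H$,*
$$\sum_{u\in G}q_\sigma(u)\le10M(G)+2.$$

The proof is in Appendix B.

**Lemma 3.** *Fix the seed, the background, the set of positions having item $x$, the initial state, and a set $G\subseteq V\setminus H$. The expected number of queries to $G$ during the phase is at most $2s+40M(G)+8$.*

*Proof.* Split the schedule into two halves of length $m=|V\setminus H|/2$. Consider either half $U=(U_1,\dots,U_m)$, and let $\sigma^*$ be the state at its start.

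Marginally, $U$ is a uniform sequence of $m$ distinct positions out of $2m$. So the law $\nu_i$ of $U_i$ given $U_{<i}$ is uniform on at least $m$ positions. Let $\mu_i$ be the law of $U_i$ given $(\sigma^*,U_{<i})$. By the chain rule,
$$\sum_i\mathbb E\,\mathrm{KL}(\mu_i\|\nu_i)=I(\sigma^*;U)\le s.$$

Given $(\sigma^*,U_{<i})$, the state $\sigma_i$ before block $i$ is independent of $U_i$. Apply (F2) to $f(u)=q_{\sigma_i}(u)\mathbf 1[u\in G]$, and then apply Lemma 2. The probability that block $i$ queries $G$ is at most
$$\mathbb E\,\mathrm{KL}(\mu_i\|\nu_i)+\frac2m\bigl(10M(G)+2\bigr).$$
Sum over $i$ and over the two halves. □

### 4.3 The Stream for a Whole Database

Let $C$ be a large absolute constant, and set

$$K_0=\lceil Cn^2s/\epsilon\rceil,\quad J=nK_0,\quad K_1=64nJ,\quad K_2=CnK_1/\epsilon^2.\tag{2}$$

Choose $C_*$ so that $K\ge8K_2$. Items with $f_x=0$ are visible from the synopsis and are ignored.

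**(i) Scales.** Choose $\xi$ uniformly from $[0,1)$. Let $g_x$ be the largest number of the form $2^{j+\xi}$, $j\in\mathbb Z$, that is at most $f_x$. Thus $f_x/2<g_x\le f_x$. Renumber the items so that $g_1\ge g_2\ge\cdots$, breaking ties in a fixed way.

Call $x$ *large* if $g_x\ge4K_0$, and *small* otherwise. Say that $x$ is *far below* $y$ if $g_x<g_y/(8n)$.

**(ii) Backgrounds.** Give each key an independent uniform tag in $[n]$. For a large item $y$, let $\Gamma_y$ be the set of keys in $A_y$ that have tag $y$ and have no item far below $y$. These sets are disjoint.

Fewer than $g_y/4$ keys have an item far below $y$. Hence $\gamma_y=|\Gamma_y|$ is binomial with mean at least $3g_y/(4n)$. By Chebyshev's inequality, except with probability $3n^2/K_0$,

$$\gamma_y\ge g_y/(2n)\quad\text{for every large }y.\tag{3}$$

We define the stream conditionally on (3). Let $\lambda_y$ be the largest even integer that is at most $g_y/(8n)$. Then
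$$\lambda_y\ge g_y/(16n),\qquad \gamma_y\ge4\lambda_y,\qquad \sum_y\lambda_y\le N/8.$$
Independently for each large $y$, let $H_y$ be a uniformly random $\lambda_y$-subset of $\Gamma_y$.

**(iii) Placement.** Place the $N$ keys and $N$ additional *blanks*, which have no items, on $V$ by a uniformly random bijection. Present the items in order. For a large item $y$, use the phase of Section 4.2, with the positions of $H_y$ in random order as its background. For a small item, use a single batch of all its positions.

The stream has the correct histogram, has length at most $nN^3$, and is independent of the seed.

To simulate $\mathcal A$ on this stream, two operations suffice. At the start of each large phase, we *reveal* its background. Within a phase, we *query* whether a position has the current item. A small phase queries every position.

### 4.4 Answering Queries in Rank Order

Algorithm 1 generates the placement only as it is needed. A position is *anonymous*, *reserved* for a revealed background, or *filled*.

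```
ALGORITHM 1: Lazy_Placement
State: a = number of anonymous positions (initially 2N)
       i = first unread rank (initially 1)

Reveal(y):
  Reserve for y uniformly random anonymous positions,
    as many as there are unplaced keys of H_y.
  Return these and the positions already filled with keys
    of H_y, in random order.

Query(u), in the phase of x:
  if u is reserved for y and x is far below y:
      return "no"
  if u is reserved for y:                 // reserved query
      fill u with the unplaced key of H_y of smallest rank
  if u is anonymous:                      // anonymous query
      with probability (N-i+1)/a:
          read the key of rank i, and increase i
          fill u with a blank if that key is in a revealed H_y,
            and with the key itself if it is not
      otherwise fill u with a blank
  return whether the content of u has item x
```

During a large phase $x$, we abort if a query would raise the total number of anonymous queries above $K_0N/g_x$, or the total number of reserved queries above $J$.

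From now on, identify keys with their ranks, and put
$$R_y=\min\{N,\lceil K_1N/g_y\rceil\}.$$

**Lemma 4.** *Fix the scales, tags and sets $H_y$ on the original keys, subject to (3), and let the ranking be uniformly random.*

*(a) Until it aborts, Algorithm 1 gives replies with the same joint law as a uniformly random placement.*

*(b) It aborts with probability $O(\epsilon/C)$.*

*(c) Except with probability $2n/J$, its replies can be generated from the scales, the sets $A_y\cap[R_y]$, and the sets $H_y\cap[R_y]$ for large $y$.*

*Proof.* (a) We first check that $(N-i+1)/a\le1$. The slack $a-(N-i+1)$ starts at $N$. Reveals reduce it by at most $N/8$ in total. Anonymous queries in large phases reduce it by at most $N/4$. In small phases, it drops only when a query reads no rank, which is impossible when the slack is zero.

Call a key *ordinary* if it belongs to no revealed $H_y$. Let the history consist of $i$ and the status and content of the positions at all times so far, with blanks indistinguishable. We claim that, given the history, the following are independent and uniform:

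- the ranks of the unplaced ordinary keys within $\{i,\dots,N\}$;
- for each revealed $y$, the relative rank order of the unplaced keys of $H_y$.

This holds initially. A reveal separates some ordinary keys from the rest, and their relative order is uniform and independent of the ranks of the rest. An anonymous query exposes only which ordinary key, if any, has rank $i$. A reserved query exposes only the first element of one relative order. Each operation therefore preserves the claim.

It follows that an anonymous query selects each unplaced ordinary key with probability exactly $1/a$. A reserved query selects a uniform unplaced key of its background. A reveal locates the unplaced keys of $H_y$ on uniformly random anonymous positions. These are the conditional laws of a uniform placement. The immediate answer "no" is correct by the definition of $\Gamma_y$.

(b) By (a), we may count queries under a uniform placement. The background of $x$ is then a uniform sequence, independent of the seed. Given this sequence, the positions of any other $H_y$ form a uniform $\lambda_y$-subset of its complement.

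Let $X_x$ be the number of queries in a large phase $x$. Lemmas 1 and 3 give
$$\mathbb EX_x=O(sN/\lambda_x)=O(nsN/g_x).$$
By Markov's inequality, $\sum_xg_xX_x\le K_0N$ except with probability $O(n^2s/K_0)$. Since the scales are decreasing, this inequality implies $\sum_{z\le x}X_z\le K_0N/g_x$ for every large $x$.

A reserved query for $y$ in a large phase $x$ requires $g_y\le8ng_x$, and hence $\lambda_y\le16n\lambda_x$. Lemmas 1 and 3 bound the expected number of these queries by $O(ns)$ for each pair $(x,y)$. Their total therefore exceeds $J$ with probability $O(n^3s/J)$. Both probabilities are $O(\epsilon/C)$.

(c) Suppose $y$ is large and $R_y<N$. The number of keys of $H_y$ with ranks in $(K_0N/g_y,R_y]$ is hypergeometric, with mean at least
$$\lambda_y(K_1-K_0)/g_y\ge2J.$$
It is at least $J$ except with probability $2/J$. Assume that this holds for all such $y$.

*Anonymous queries.* A query in phase $x$ reads a rank $i\le\min\{N,4K_0N/g_x\}$, whether $x$ is large or small. Since $K_1\ge32nK_0$, we have $i\le R_y$ whenever $g_y\le8ng_x$. We therefore know which items $z\ge x$ the key has, and whether it belongs to any such $H_y$.

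If it belongs to some other $H_y$, then every item $z\ge x$ is far below $y$. The key has none of these items, and no more reserved queries for $y$ will occur. Treating it as a key or as a blank then gives the same replies.

*Reserved queries.* Keys of $H_y$ placed before $H_y$ was revealed have ranks at most $K_0N/g_y$. At most $J$ reserved queries occur in large phases, so each selects a rank at most $R_y$. A reserved query in a small phase requires $g_y<32nK_0$, in which case $R_y=N$. In both cases we know the selected key's items $z\ge y$, because $R_z\ge R_y$.

*Reveals.* To reveal $y$, we need only $\lambda_y$ and the keys of $H_y$ that are already placed. These have ranks at most $R_y$. □

### 4.5 The Decoder

The synopsis does not give the exact frequencies or the numbers $\gamma_y$. Estimates of them suffice.

**Lemma 5.** *From synopses of size $K\ge8K_2$, a decoder can generate the scales and the sets in Lemma 4(c), with joint law within total variation distance $O(\epsilon/\sqrt C)$ of their true law.*

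The proof is in Appendix C.

*Proof of Theorem 1.* The decoder generates the data of Lemma 5 and draws a seed for $\mathcal A$. It runs the simulator of Sections 4.2 and 4.3, using Algorithm 1 for reveals and queries. It then applies the output rule of $\mathcal A$ to the final state. If any step fails, it returns an arbitrary answer.

The simulator is exact under a uniform placement. By Lemmas 4 and 5, all other discrepancies add up to $O(\epsilon/\sqrt C)$, which is at most $\epsilon$ for large $C$. Finally, (2) gives $8K_2=O(n^5s/\epsilon^3)$. □

## 5 APPLICATIONS

Throughout this section, algorithms are assumed correct on the streams required by Theorem 1.

### 5.1 Characterization of One-Pass Space

Fix a user-level problem. For key universe $[N]$ and error $\delta$, let $S(N,\delta)\ge1$ be its optimal one-pass space. Let $K(N,\delta)\ge1$ be the smallest synopsis size from which it can be solved.

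**Corollary 1.**
$$S(N,\delta)=O\bigl(nK(N,\delta)\log 2N\bigr),\qquad K(N,\delta+\epsilon)=O\bigl(n^5S(2N,\delta)/\epsilon^3\bigr).$$

*Proof.* The synopses can be maintained in one pass, with $\pi$ as the seed. This gives the first bound. The second is Theorem 1. □

KMV synopses are mergeable and independent of arrival order. So, for constant $\epsilon$, every $s$-bit algorithm for a user-level problem has a replacement with these properties that uses $O(n^6s\log N)$ bits. This includes promise and search problems.

### 5.2 From Sample Complexity to Space Complexity

**Corollary 2.** *Suppose the $N$ baskets are independent draws from an unknown distribution in which every item has probability at least $1/2$. If an $s$-bit algorithm solves a user-level problem with error $\delta$, then a valid answer for the database can be found from $O(n^5s/\epsilon^3)$ of the draws, with error $\delta+2\epsilon$.*

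*Proof.* The baskets at the first $\min\{N,4K\}$ ranks are independent draws. By Chebyshev's inequality, they determine every $\mathcal L_x$ except with probability $O(n/K)$. Apply Theorem 1. □

Let $m_B$ be the number of keys whose basket is exactly $B\neq\emptyset$.

**Corollary 3.** *There are absolute constants $c,\eta>0$ such that the following holds for $n\ge3$, $N\ge2^{cn}$ and error $1/10$.*

*(a) Approximating the self-join size $\sum_Bm_B^2$ within a factor $1.1$ in one pass requires $\Omega(2^{n/2}/n^5)$ bits.*

*(b) Approximating the entropy of the distribution proportional to $(m_B)$ within $\pm\eta$ in one pass requires $\Omega(2^n/n^6)$ bits.*

*Proof.* Let $p$ be a distribution on $\{0,1\}^{n-2}$. Draw $z$ from $p$ and an independent fair bit $b$. Form the basket with indicator vector
$$(1,\ b,\ z_1\oplus b,\ \dots,\ z_{n-2}\oplus b).$$
Every item has probability at least $1/2$. This transformation halves the collision probability and increases the entropy by exactly one bit.

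For large $c$, with probability $0.99$, the empirical collision probability of $N$ draws is within $1\%$ of the true value and the empirical entropy is within $\eta$. Corollary 2 with $\epsilon=1/20$ therefore gives estimators for $p$ that use $O(n^5s)$ samples.

For (a), such an estimator distinguishes the uniform distribution from the uniform distribution on a random half of the domain. Conditioned on having no repetitions, the samples have the same law in both cases. So $\Omega(2^{n/2})$ samples are needed.

For (b), Valiant and Valiant [20] show that estimating entropy on $k$ points, within a sufficiently small additive constant and with success probability $2/3$, requires $\Omega(k/\log k)$ samples. Take $k=2^{n-2}$. □

Standard estimators on sampled keys match both bounds up to $\mathrm{poly}(n,\log N)$ factors. When each basket arrives as one transaction, both tasks need only $\mathrm{poly}(n,\log N)$ bits [2, 6]. Thus no redesign of those sketches can carry their efficiency over to multi-transaction streams.

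### 5.3 Mining Tasks over Frequent Items

The global synopsis of [21] keeps the present keys of smallest rank, together with their baskets.

Suppose every basket has at most $\Delta$ items, including a common dummy item that records the presence of its key. Call a problem *$\theta$-stable* if any answer that is valid after deleting some items of relative frequency below $\theta$ is also valid for the original database. For example, approximate frequent itemset mining is $\theta$-stable when it must report all itemsets above a threshold of at least $\theta$ and none below a lower positive threshold.

**Corollary 4.** *If an $s$-bit algorithm solves a $\theta$-stable user-level problem with error $\delta$, then two independent global KMV synopses of size*
$$K'=O\bigl(\Delta^5s/(\theta^6\epsilon^3)\bigr)$$
*solve it with error $\delta+2\epsilon$.*

*Proof.* Let $K$ be the size in Theorem 1 for $\lfloor2\Delta/\theta\rfloor$ items, and take $K'=\lceil8K/\theta\rceil$. If fewer than $K'$ keys are present, a synopsis contains the whole database.

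Otherwise, retain the items that occur in at least a $\theta/2$ fraction of the first synopsis. There are at most $2\Delta/\theta$ of them. Consider an item of relative frequency $\varphi$. By Chebyshev's inequality, the probability of dropping it when $\varphi\ge\theta$, or retaining it when $\varphi<\theta/4$, is at most $16\varphi/(\theta^2K')$. The relative frequencies sum to at most $\Delta$, so these events have total probability at most $16\Delta/(\theta^2K')$.

If none of them occurs, the second synopsis contains $K$ keys of each retained item, except with probability $O(\Delta/(\theta K))$. It then determines their per-item synopses. Apply Theorem 1 to the retained items and use $\theta$-stability. □

## 6 CONCLUSIONS

We showed that, for problems that ignore key names, per-item KMV synopses of size $O(n^5s)$ simulate $s$-bit one-pass algorithms that tolerate repetitions on polynomial-length streams. Up to factors polynomial in $n$ and logarithmic in $N$, designing such an algorithm reduces to designing an estimator for KMV.

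Three questions remain open: the right dependence on $n$, a linear simulation for several passes, and conditions under which the decoder can be made time-efficient.

## APPENDICES

### A PROOF OF LEMMA 1

Fix a state $\sigma$. Let $\phi(S)$ be the possibly random state reached from $\sigma$ by the batch of $S$. For $T\subseteq V$ and $u\notin T$, let $d(T,u)$ be the value of $h^2$ between the laws of $\phi(S)$ and $\phi(S\cup\{u\})$, where $S$ is a uniform subset of $T$.

The membership bits of a uniform subset are independent. By (F1), for every $T$,

$$\sum_{u\in T}d(T\setminus\{u\},u)\le\sum_{u\in T}I(\mathbf 1[u\in S];\phi(S))\le I(S;\phi(S))\le s.\tag{4}$$

Write $T_t=\{v_1,\dots,v_t\}$. For $\lambda/2\le t<\lambda$, put
$$\ell_t=d(T_t,v_{t+1}),\qquad r_t=\mathbb E[\ell_t\mid v_1,\dots,v_t]=\frac1{2N-t}\sum_{u\notin T_t}d(T_t,u).$$

*Reverse direction.* Condition on the set $T_{t+1}$ and on $v_{t+2},\dots,v_\lambda$. This determines every $\ell_{t'}$ with $t'>t$, and it leaves $v_{t+1}$ uniform in $T_{t+1}$. By (4), the conditional mean of $\ell_t$ is at most $2s/\lambda$. Using $e^y\le1+2y$ on $[0,1]$ successively for $t=\lambda/2,\dots,\lambda-1$ gives
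$$\mathbb E\exp\Bigl(\sum_t\ell_t\Bigr)\le(1+4s/\lambda)^{\lambda/2}\le e^{2s}.$$

*Forward direction.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-\ell_t}\mid v_1,\dots,v_t]\le e^{-r_t/2}$. Hence
$$\mathbb E\exp\Bigl(\sum_t(r_t/2-\ell_t)\Bigr)\le1.$$

By the Cauchy–Schwarz inequality, $\mathbb E\exp(\sum_tr_t/4)\le e^s$. Applying (F3) over the $2^s$ states gives
$$\mathbb E\max_\sigma\sum_tr_t\le4(s+s\ln2)\le7s.$$

By convexity, $h^2(P_\sigma,P^u_\sigma)\le\frac2\lambda\sum_td(T_t,u)$. Summing over $u\notin H$ gives at most $\frac{4N}\lambda\sum_tr_t$. This proves the first bound.

For the second bound, fix $v$ and note that $|V\setminus H|\ge N$. By (F4) and $e^y\le1+2y$, for every $\sigma$,
$$\mathbb E_G\exp\Bigl(\sum_{u\in G}h^2(P_\sigma,P_\sigma^u)\Bigr)\le\exp\bigl(2mM(V\setminus H)/N\bigr).$$
So (F3) gives $\mathbb E_GM(G)\le s+2mM(V\setminus H)/N$. Average over $v$. □

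### B PROOF OF LEMMA 2

Fix $u$. Let $\mathbb P$ be the law of the states $\sigma_0=\sigma,\sigma_1,\dots,\sigma_N$ at the batch boundaries of a block without $u$. Let $\mathbb P_j$ be their law when $u$ is added to batch $j$.

For a state $\tau$, write $\beta(\tau)=2h^2(P_\tau,P^u_\tau)$, and put
$$\bar\beta=\frac1N\sum_{j=1}^N\mathbb E_{\mathbb P}\beta(\sigma_{j-1}).$$

Call a transition $\tau\to\tau'$ *moderate* if $P^u_\tau(\tau')\le4P_\tau(\tau')$. Abbreviating these two probabilities by $p'$ and $p$, we have

- $(p'-p)^2/p\le9(\sqrt{p'}-\sqrt p)^2$ on moderate transitions with $p>0$;
- $0\le p'-p\le4(\sqrt{p'}-\sqrt p)^2$ on transitions that are not moderate.

Let $b(\tau)$ be the sum of $p'-p$ over the transitions from $\tau$ that are not moderate. Then $0\le b(\tau)\le4\beta(\tau)$.

Let $Y_j=p'/p-1$ if the $j$-th transition is moderate, and $Y_j=0$ otherwise. Then $\mathbb P_j-\mathbb P$ equals $Y_j\mathbb P$ plus a nonnegative measure of mass $\mathbb E_{\mathbb P}b(\sigma_{j-1})$.

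Under $\mathbb P$, given the past, $Y_j$ has mean $-b(\sigma_{j-1})$ and second moment at most $9\beta(\sigma_{j-1})$. The variables $Y_j+b(\sigma_{j-1})$ are martingale differences, and so they are orthogonal. Therefore
$$\Bigl\|\frac1N\sum_j\mathbb P_j-\mathbb P\Bigr\|_1\le\mathbb E_{\mathbb P}\Bigl|\frac1N\sum_jY_j\Bigr|+4\bar\beta\le3\sqrt{\bar\beta/N}+8\bar\beta.$$

The final state is a function of the path. Hence
$$q_\sigma(u)\le\tfrac32\sqrt{\bar\beta/N}+4\bar\beta\le5\bar\beta+1/N.$$

The law $\mathbb P$ does not depend on $u$. So the sum of $\bar\beta$ over $u\in G$ is at most $2M(G)$. Since $|G|\le2N$, the lemma follows. □

### C PROOF OF LEMMA 5

The decoder draws $\xi$ and an independent tag for each rank. This has the same law as tagging the keys before ranking them. Event (3) fails with probability $O(\epsilon/C)$, and we assume that it holds.

**Scales.** If $|\mathcal L_x|<K$, the decoder knows $f_x$. Otherwise it uses $\hat f_x=KN/\max\mathcal L_x$. Let $\alpha=\epsilon/(n\sqrt C)$. Apply Chebyshev's inequality to the numbers of keys of $A_x$ with rank at most $(1\pm\alpha)KN/f_x$. This shows that $\hat f_x=(1\pm O(\alpha))f_x$ except with probability $O(1/(\alpha^2K))$.

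The shift $\xi$ is independent of $\hat f_x$. So rounding $\hat f_x$ gives $g_x$ except with a further probability $O(\alpha)$. The total over all items is $O(\epsilon/\sqrt C)$. We may therefore analyze a decoder that is given the true scales, and add this probability at the end.

**Items and candidates.** Let $R_y^+=\min\{N,\lceil K_2N/g_y\rceil\}$. The count $|A_y\cap[R_y^+]|$ has mean at most $2K_2+1$. Except with probability $O(n/K_2)$, all these counts are below $K$.

The synopses then determine every $A_y\cap[R_y^+]$. They also determine $\Gamma_y\cap[R_y^+]$, because an item $z$ far below $y$ has $R_z^+\ge R_y^+$.

**Backgrounds.** Let $k_y=|\Gamma_y\cap[R_y]|$. The true set $H_y\cap[R_y]$ can be generated by examining these $k_y$ keys in order. After $j$ have been examined and $i$ accepted, accept the next with probability
$$p=\frac{\lambda_y-i}{\gamma_y-j}.$$

The decoder uses the probability $\hat p$ obtained by replacing $\gamma_y$ with
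$$\hat\gamma_y=\frac N{R_y^+}\,|\Gamma_y\cap[R_y^+]|.$$
If $R_y^+=N$, this is exact. We now consider only the other large items, for which $g_y>K_2$.

Put $\rho_y=\hat\gamma_y/\gamma_y-1$. Given the scales and the tags of the original keys, (F4) gives
$$\mathbb E\rho_y^2\le\frac{g_y}{\gamma_yK_2}\le\frac{2n}{K_2},\qquad \mathrm{Var}\,k_y\le\mathbb Ek_y\le\frac{2\gamma_yK_1}{g_y}.$$
By Chebyshev's inequality, except with total probability $O(n^2/K_1)$, all these items satisfy
$$|\rho_y|\le1/4,\qquad k_y\le4\gamma_yK_1/g_y\le\gamma_y/4.\tag{5}$$

Under (5), we have $\hat\gamma_y-j\ge\gamma_y/2\ge2\lambda_y$, and so $\hat p\le1/2$. If $i=\lambda_y$, both probabilities are zero. Otherwise $|p/\hat p-1|\le\frac43|\rho_y|$, and the KL divergence of one acceptance decision is at most
$$\frac{(p-\hat p)^2}{\hat p(1-\hat p)}\le2\rho_y^2.$$

Condition on the ranks, tags and scales, and apply the chain rule. The divergence between the true and generated sets is at most $2\sum_yk_y\rho_y^2$. Its expectation on the event (5) is at most
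$$\sum_y\frac{8\gamma_yK_1}{g_y}\cdot\frac{g_y}{\gamma_yK_2}\le\frac{8nK_1}{K_2}=\frac{8\epsilon^2}C.$$

By Pinsker's and Jensen's inequalities, this contributes at most $2\epsilon/\sqrt C$ in total variation. Adding the failure probabilities proves the lemma. □

## REFERENCES

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. 2023. Optimal PAC bounds without uniform convergence. In *FOCS*.

[2] N. Alon, Y. Matias, and M. Szegedy. 1996. The space complexity of approximating the frequency moments. In *STOC*.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 4.

[4] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla. 2007. On synopses for distinct-value estimation under multiset operations. In *SIGMOD*.

[5] A. Z. Broder. 1997. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

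[6] A. Chakrabarti, G. Cormode, and A. McGregor. 2007. A near-optimal algorithm for computing the entropy of a stream. In *SODA*.

[7] E. Cohen and H. Kaplan. 2007. Summarizing data using bottom-k sketches. In *PODC*.

[8] E. Cohen, J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer. 2026. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. In *SODA*. Revised version: arXiv:2411.06370.

[9] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. 2016. A framework for estimating stream expression cardinalities. In *ICDT*.

[10] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. 2008. On distributing symmetric streaming computations. In *SODA*.

[11] B. Ghazi, P. Kamath, and M. Sudan. 2016. Communication complexity of permutation-invariant functions. In *SODA*.

[12] M. Göös, T. Pitassi, and T. Watson. 2017. Query-to-communication lifting for BPP. In *FOCS*.

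[13] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 301.

[14] K. Hosseini, S. Lovett, and G. Yaroslavtsev. 2019. Optimality of linear sketching under modular updates. In *CCC*.

[15] Y. Huang and Z. Ye. 2026. Quantum advantage of permutation-invariant functions in communication complexity. arXiv:2609.40116.

[16] J. Kallaugher and E. Price. 2020. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*.

[17] Y. Li, H. L. Nguyen, and D. P. Woodruff. 2014. Turnstile streaming algorithms might as well be linear sketches. In *STOC*.

[18] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. 2016. Space lower bounds for itemset frequency sketches. In *PODS*.

[19] R. Pagh, M. Stöckel, and D. P. Woodruff. 2014. Is min-wise hashing optimal for summarizing set intersection? In *PODS*.

[20] G. Valiant and P. Valiant. 2011. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

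[21] G. Wang, G. Cong, Y. Zhang, Z. Hai, and J. Ye. 2021. A synopsis based approach for itemset frequency estimation over massive multi-transaction stream. *ACM Trans. Knowl. Discov. Data* 16, 2, Article 29.
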